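\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counter-example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\odd}{\text{ odd}}
\newcommand{\even}{\text{ even}}

\title{Approximate Sequential Ignorability with Bounded Weights:\\
Bias Bounds of Optimal Order for Any Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$G$-computation can be justified by sequential randomization or, under side conditions, by sequential irrelevance. We study its bias when these properties hold only approximately. We assume extended stability, an outcome in $[0,1]$, and cumulative treatment weights bounded by $W$. Let $\rho$ and $\iota_o$ be the total information that the unobserved variables supply about the actions and the covariates, respectively, in the observational regime. Then the bias is at most a constant times $W(\rho+\sqrt{\rho\iota_o})$. The term $W\rho$ can be dropped if extended positivity also holds with bound $W$. The constant depends neither on the number $n$ of stages nor on the state spaces, and after truncation both bounds are of optimal order for $W\ge2$. The same argument shows that the doubly robust score has a product-form bias with no factor depending on $n$. Other measures of departure behave differently. If the observational regime is within total variation $\varepsilon\le 1/W$ of sequential randomization, the worst-case bias has order $u\min\{n,\log(e/u)\}$, where $u=W\varepsilon$. If sequential irrelevance fails in the interventional regime by at most $\iota_s\le\min(\rho^6,e^{-10})$, the same formula holds with $u=\min\{1,W\rho/\log(1/\iota_s)\}$.
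\end{abstract}

\section{Introduction}
\label{sec:intro}

A patient with a chronic disease may be reviewed hundreds of times, and at each review the doctor can start, adjust or stop a treatment. An analyst who wants to know what would happen under some other treatment strategy will often have only the records of such care. The usual tool is then the $G$-computation formula of \citet{Robins1986}. Its validity depends on the role played by things that the doctor could see but did not record.

\citet{DD} and \citet{DC} give three conditions under which these unobserved variables can be ignored. The first, \emph{sequential randomization}, is that they carry no information about the actions, given the recorded past. The second is that they carry no information about the covariates in the observational regime (\emph{sequential irrelevance}), and that a positivity condition holds on all the variables, observed or not. The third, due to \citet{DC}, is that sequential irrelevance holds in the interventional regime and all variables are discrete.

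In practice we expect each condition to fail slightly at every stage. We then need to know how the failures combine, and whether a long sequence of stages can amplify them. In this paper we answer these questions, up to absolute constants, for strategies whose cumulative weights are bounded by some $W$. Let $\rho$ measure the total failure of sequential randomization, and let $\iota_o$ and $\iota_s$ measure that of sequential irrelevance in the two regimes. Each is a sum of conditional mutual informations. Put $x=\min(1,W\rho)$ and $y=\min(1,W\iota_o)$, and define
\begin{equation}
\label{eq:Phi}
\Phi_n(u)=u\min\{n,\log(e/u)\}\quad(0<u\le1),\qquad \Phi_n(u)=1\quad(u>1).
\end{equation}
For outcomes in $[0,1]$, the largest bias over $n$-stage problems with extended stability has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
What is bounded & Further restrictions & Worst-case bias\\
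\hline
$\rho$ and $\iota_o$ & $W\ge2$, extended positivity with bound $W$ & $\sqrt{xy}$\\
$\rho$ and $\iota_o$ & $W\ge2$ & $x+\sqrt{xy}$\\
distance $\varepsilon$ & none & $\Phi_n(W\varepsilon)$\\
$\rho$ and $\iota_s$ & $\iota_s\le\min(\rho^6,e^{-10})$ & $\Phi_n\{W\rho/\log(1/\iota_s)\}$\\
\hline
\end{tabular}
\end{center}
Here $\varepsilon$ is the total variation distance from the observational regime to a sequentially randomized one. In the first two rows, any number of stages is no worse than one. In the last two, many stages are worse than one, by a logarithmic factor and no more. The last row also shows that the third route to ignorability is far more fragile than the other two.

Our main tool, Theorem~\ref{thm:dr}, is of interest even without confounding. It concerns the doubly robust score for a dynamic strategy \citep{MvdLR,BR}, whose bias is usually bounded by a sum over stages of products of errors; see for example \citet{Luedtke}. Suppose that the treatment and covariate models have total Kullback--Leibler errors $a$ and $b$, and that the true and fitted weights are both at most $W$. We show that the bias is at most an absolute constant times $W\sqrt{ab}$. A stage-by-stage use of the Cauchy--Schwarz inequality would lose a factor $\sqrt n$.

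For a single stage, bounds on confounding bias in product form are well established \citep{CCNSS}. Information-theoretic approaches to confounding include \citet{GJS}, \citet{JWK}, \citet{JK} and \citet{Breunig}. For several stages, \citet{Tan} develops sensitivity bounds under constraints imposed at each stage. Horizon-free bounds in terms of logarithmic loss have been found in imitation learning by \citet{FBM} and in model-based reinforcement learning by \citet{WZLS}. Those bounds control the effect of the error in one model, whereas we have to retain the cancellation between two.

The paper is organized as follows. In \S\ref{sec:problem} we describe the problem and our measures of departure. In \S\ref{sec:working} we prove the bound for the doubly robust score and apply it to estimation. Section~\ref{sec:approx} treats the first two rows of the table, and \S\ref{sec:log} the last two. Section~\ref{sec:concl} concludes. The Appendix contains the counter-examples that give the lower bounds.

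\section{The decision problem}
\label{sec:problem}

\subsection{Notation and regimes}

Variables arise in the order
\[
L_1,U_1,A_1,\ \ldots,\ L_n,U_n,A_n,\ L_{n+1},
\]
and take values in standard Borel spaces. The $L_i$ are observed covariates, the $A_i$ are actions, and the $U_i$ are unobserved. We write $\overline U_i=(U_1,\ldots,U_i)$, and so on. The recorded history before the $i$th action is $H_i=(\overline L_i,\overline A_{i-1})$, and we call $H_{n+1}$ the \emph{record}. A kernel is \emph{observable} if it does not depend on the unobserved variables.

There is an observational regime $o$ and an interventional regime $s$. Throughout we assume \emph{extended stability}: the two regimes share the distribution of $L_1$, a kernel for each $U_i$ given its predecessors, and a kernel $q_i$ for each $L_{i+1}$ given $(H_i,\overline U_i,A_i)$. In regime $o$ the action $A_i$ has a kernel $g_i$ depending on $(H_i,\overline U_i)$. Regime $s$ is a \emph{control strategy}, in which $A_i$ has a specified observable kernel $s_i$.

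We write $[g',q']$ for the joint distribution obtained from action kernels $g'_i$ and covariate kernels $q'_i$, keeping the distribution of $L_1$ and the kernels for the $U_i$. Thus $P_o=[g,q]$ and $P_s=[s,q]$. Expectations under these are denoted by $\E_o$ and $\E_s$.

For probability measures $p$ and $p'$ we put $\|p-p'\|=\sup_F|p(F)-p'(F)|$. Their Hellinger distance is $\{\int(\sqrt{dp}-\sqrt{dp'})^2\}^{1/2}$. Both distances are at most $\KL(p,p')^{1/2}$, where $\KL$ is Kullback--Leibler divergence, with natural logarithms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. In particular these do not depend on $n$, $W$ or the state spaces.

\subsection{$G$-recursion and its bias}

Let $k$ be a function of the record with values in $[0,1]$. We want the \emph{consequence} $\E_s k$. This is no more general than taking $k$ to be a function of a final outcome $L_{n+1}$, since that variable may include a copy of the earlier record.

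Given observable kernels $\hat q_i$, \emph{$G$-recursion} starts from $v_{2n}=k$ and computes, for $i=n,\ldots,1$,
\begin{equation}
\label{eq:rec}
v_{2i-1}=\int v_{2i}\,d\hat q_i,\qquad v_{2i-2}=\int v_{2i-1}\,ds_i .
\end{equation}
Here $v_{2i-1}$ is a function of $(H_i,A_i)$ and $v_{2i}$ is a function of $H_{i+1}$. The output is $\E_o v_0$.

Let $g_i^o$ and $q_i^o$ be versions of the conditional distributions, under $P_o$, of $A_i$ given $H_i$ and of $L_{i+1}$ given $(H_i,A_i)$. Define $q_i^s$ in the same way under $P_s$. \emph{Simple stability}, or sequential ignorability, says that we can take $q^o=q^s$. The analyst uses $\hat q=q^o$, and so obtains $\int k\,dG$, where $G$ is the distribution of the record under $[s,q^o]$. We define the \emph{bias} of the problem as
\[
B=\sup_k\Bigl|\E_s k-\int k\,dG\Bigr| .
\]
It is the total variation distance between $G$ and the true interventional distribution of the record.

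\subsection{Overlap}

\begin{definition}
\label{def:overlap}
Let $W\ge1$. Observable action kernels $\hat g_i$ \emph{have weights bounded by $W$} if there are functions $w_0=1$ and $w_i=w_i(h_i,a_i)\in[0,W]$ such that, for every $h_i$,
\begin{equation}
\label{eq:w}
w_{i-1}\,s_i(da_i\mid h_i)=w_i\,\hat g_i(da_i\mid h_i)\qquad(i=1,\ldots,n).
\end{equation}
The problem has \emph{$W$-overlap} if this holds for some version $\hat g=g^o$. It has \emph{extended $W$-overlap} if, in addition, $P_s\le WP_o$ as distributions of all the variables.
\end{definition}

In the discrete case $w_i$ is the usual cumulative weight $\prod_{j\le i}s_j/\hat g_j$. Overlap involves only the strategy and the observational distribution of the record. Extended overlap also involves the unobserved variables, and is a quantitative form of the extended positivity of \citet{DC}.

By \eqref{eq:w}, the density of $P_s$ with respect to $[\hat g,q]$, on the variables up to $A_i$ or up to $L_{i+1}$, is $w_i$. Under $W$-overlap, $G$ has density $w_n$ with respect to the observational distribution of the record, and so does not depend on the version of $q^o$.

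For some strategies $W$ grows exponentially with $n$. It need not grow at all if doctors seldom depart from the strategy, or if the stages come from dividing a fixed period more finely.

\subsection{Measuring departures}

We define
\begin{align*}
\rho&=\sum_{i=1}^n\E_o\KL(g_i,g_i^o)=\sum_{i=1}^n I_o(A_i;\overline U_i\mid H_i),\\
\iota_o&=\sum_{i=1}^n\E_o\KL(q_i,q_i^o)=\sum_{i=1}^n I_o(L_{i+1};\overline U_i\mid H_i,A_i),\\
\iota_s&=\sum_{i=1}^n\E_s\KL(q_i,q_i^s)=\sum_{i=1}^n I_s(L_{i+1};\overline U_i\mid H_i,A_i),
\end{align*}
where $I$ denotes conditional mutual information. These are forms of directed information \citep{Massey}. Sequential randomization is the statement $\rho=0$. Sequential irrelevance in regime $o$ or $s$ is the statement $\iota_o=0$ or $\iota_s=0$.

For any observable kernels $\hat g_i$ and $\hat q_i$, put
\begin{equation}
\label{eq:ab}
a=\sum_{i=1}^n\E_o\KL(g_i,\hat g_i),\qquad b=\sum_{i=1}^n\E_o\KL(q_i,\hat q_i).
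\end{equation}
The chain rule for divergence gives
\begin{equation}
\label{eq:split}
a=\rho+\sum_{i=1}^n\E_o\KL(g_i^o,\hat g_i),\qquad
b=\iota_o+\sum_{i=1}^n\E_o\KL(q_i^o,\hat q_i).
\end{equation}
So confounding and modelling error add, and we can treat them together.

\section{Working models}
\label{sec:working}

We call a pair $(\hat g,\hat q)$ of observable kernels a \emph{working model}. We first study how a bounded martingale under the working model drifts under the true distribution.

\subsection{Controlling the drift}
\label{sec:drift}

\begin{lemma}
\label{lem:hell}
Let $p$ and $\hat p$ be probability measures at Hellinger distance $\eta$, and let $|X|\le1$. Then
\[
\Bigl|\int X\,dp-\int X\,d\hat p\Bigr|\le2\eta\|X\|_{L^2(\hat p)}+\eta^2,
\qquad
\bigl|\|X\|_{L^2(p)}-\|X\|_{L^2(\hat p)}\bigr|\le\eta .
\]
\end{lemma}

\begin{proof}
In terms of densities, $p-\hat p=2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$. The first claim follows by Cauchy--Schwarz. The second is the triangle inequality in $L^2$ for $X\sqrt p$ and $X\sqrt{\hat p}$.
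\end{proof}

Divide the problem into \emph{steps} $t=1,\ldots,2n$, where step $2i-1$ generates $A_i$ and step $2i$ generates $L_{i+1}$. Let $\cF_t$ be generated by all variables, observed or not, that precede step $t$. A \emph{stopping time} is a variable $T\in\{1,\ldots,2n,\infty\}$ with $\{T\le t\}\in\cF_t$ for each $t$.

Fix a distribution $P=[g',q']$, with expectation $\E$, a working model, and a function $f$ of the record with values in $[0,1]$. Let $p_t$ and $\hat p_t$ be the kernels used at step $t$ by $P$ and by the working model, and let $\eta_t$ be their Hellinger distance. Define
\[
V_{2n}=f,\quad V_{t-1}=\int V_t\,d\hat p_t,\quad X_t=V_t-V_{t-1},\quad
D_t=\int X_t\,dp_t,\quad \sigma_t^2=\int X_t^2\,d\hat p_t .
\]
Then $V_t\in[0,1]$, the variables $\eta_t$, $D_t$ and $\sigma_t$ are $\cF_t$-measurable, and $D_t=\E(X_t\mid\cF_t)$.

Call a sequence $(\kappa_t)$ \emph{admissible} if each $\kappa_t\in[0,1]$ is $\cF_t$-measurable and, on every path, each set $\{t:\kappa_t>\lambda\}$ with $\lambda>0$ is an interval. Write $\kappa_*=\max_t\kappa_t$. For a set $I$ of steps put $e_I=\E\sum_{t\in I}\eta_t^2$, and write $e_{\rm all}$ when $I$ contains every step.

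\begin{lemma}
\label{lem:drift}
For any admissible $(\kappa_t)$, set of steps $I$ and stopping time $T$,
\begin{align}
\E\sum_t\sigma_t^2&\lesssim\E f^2+e_{\rm all},\label{eq:var}\\
\E\sum_{t\in I}\kappa_t|D_t|&\lesssim
e_I^{1/2}\Bigl(\E\kappa_*^2+\E\sum_t\kappa_t^2\eta_t^2\Bigr)^{1/2}
+\E\sum_{t\in I}\kappa_t\eta_t^2,\label{eq:weighted}\\
\E\sum_{t\in I,\ t\ge T}|D_t|&\lesssim e_I^{1/2}\{P(T<\infty)+e_{\rm all}\}^{1/2}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Since $\int X_t\,d\hat p_t=0$, Lemma~\ref{lem:hell} gives
\begin{equation}
\label{eq:step}
|D_t|\le2\sigma_t\eta_t+\eta_t^2,\qquad
\tfrac12\sigma_t^2-\eta_t^2\le\E(X_t^2\mid\cF_t)\le2\sigma_t^2+2\eta_t^2 .
\end{equation}
Hence
\[
\E(V_t^2-V_{t-1}^2\mid\cF_t)=2V_{t-1}D_t+\E(X_t^2\mid\cF_t)
\ge\tfrac12\sigma_t^2-4\sigma_t\eta_t-3\eta_t^2
\ge\tfrac14\sigma_t^2-19\eta_t^2 .
\]
Summing over $t$ and taking expectations proves \eqref{eq:var}.

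Now multiply by $\kappa_t^2$ before summing. On every path,
\[
\sum_t\kappa_t^2(V_t^2-V_{t-1}^2)
=\int_0^{\kappa_*^2}\sum_{t:\,\kappa_t^2>\lambda}(V_t^2-V_{t-1}^2)\,d\lambda\le\kappa_*^2,
\]
because the inner sum runs over an interval and telescopes. Therefore
\[
\E\sum_t\kappa_t^2\sigma_t^2\le4\,\E\kappa_*^2+76\,\E\sum_t\kappa_t^2\eta_t^2 .
\]
With the first part of \eqref{eq:step} and Cauchy--Schwarz, this proves \eqref{eq:weighted}. For \eqref{eq:tail}, take $\kappa_t=\one(t\ge T)$ and use $e_I\le(e_Ie_{\rm all})^{1/2}$.
\end{proof}

Variance-sensitive changes of measure like Lemma~\ref{lem:hell} are used by \citet{FBM} and \citet{WZLS}. The weighting by $\kappa_t$ adapts a classical argument for martingales of bounded mean oscillation \citep{Garsia}.

\subsection{Double robustness}

Suppose that $\hat g$ has weights bounded by $W$. With $v_t$ given by \eqref{eq:rec}, the doubly robust score is
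\[
\psi=v_0+\sum_{i=1}^n w_i\,(v_{2i}-v_{2i-1}).
\]

\begin{theorem}
\label{thm:dr}
Assume extended stability. Let $k$ take values in $[0,1]$, let $\hat g$ have weights bounded by $W$, and let $a$ and $b$ in \eqref{eq:ab} be finite. Then
\begin{equation}
\label{eq:dr1}
|\E_s k-\E_o\psi|\lesssim W\bigl(a+\sqrt{ab}\bigr).
\end{equation}
If also $P_s\le WP_o$, then
\begin{equation}
\label{eq:dr2}
|\E_s k-\E_o\psi|\lesssim W\sqrt{ab}.
\end{equation}
\end{theorem}

The proof stops the process when either half of the working model has become seriously wrong. Before that time the error has product form. After it, we can charge the remaining error to either half.

\begin{proof}
Put $P=P_o$ and $Q=[\hat g,q]$, so that $\KL(P,Q)=a$. We use the notation of \S\ref{sec:drift} with $f=w_nk/W$. Then
\[
\E_P\sum_{t\odd}\eta_t^2\le a,\qquad \E_P\sum_{t\even}\eta_t^2\le b .
\]
By \eqref{eq:w} and backward induction, $WV_t=w_iv_t$ for $t\in\{2i-1,2i\}$, and $WV_0=v_0$. Thus
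\begin{equation}
\label{eq:two}
\psi/W=V_0+\sum_{t\even}X_t=f-\sum_{t\odd}X_t .
\end{equation}
Under $Q$ each odd $X_t$ has conditional mean zero given $\cF_t$. Also $\E_sk=W\E_Qf$, and $V_0$ has the same distribution under $P$ and $Q$. So
\begin{equation}
\label{eq:Delta}
(\E_sk-\E_o\psi)/W=(\E_Q-\E_P)\sum_{t\even}X_t .
\end{equation}

\emph{The stopping time.} Let $r=dP/dQ$, and let $r_t$ be the corresponding density on $\cF_t$. The variable $z_t=(r_t-1)/(r_t+1)$ is the density of $P-Q$ with respect to $P+Q$ on $\cF_t$, so $(z_t)$ is a martingale under $(P+Q)/2$. By Doob's inequality,
\begin{equation}
\label{eq:doob}
\E_P\max_tz_t^2\le4\,\E_Q\frac{(r-1)^2}{r+1}\le8\,\E_Q(\sqrt r-1)^2\le8a .
\end{equation}
Let $T$ be the first $t$ at which
\[
r_t<\tfrac12\qquad\text{or}\qquad\sum_{j\le t,\ j\even}\eta_j^2>1,
\]
with $T=\infty$ if there is none. If $r_t<1/2$ then $|z_t|>1/3$. So Markov's inequality gives
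\begin{equation}
\label{eq:PT}
P(T<\infty)\le72a+b .
\end{equation}

\emph{Before the stopping time.} At even steps $P$ and $Q$ use the same kernel, and $r_t\ge1/2$ on $\{t<T\}$. Hence
\[
\Delta:=(\E_Q-\E_P)\sum_{t<T,\ t\even}X_t=\E_P\sum_{t<T,\ t\even}(r_t^{-1}-1)D_t .
\]
Set $\kappa_t=\one(t<T)\max_{j\le t}|r_j^{-1}-1|$. This lies in $[0,1]$ and is non-decreasing until it drops to zero, so it is admissible. When $r_j\ge1/2$ we have $|r_j^{-1}-1|\le3|z_j|$. Thus $\E_P\kappa_*^2\le72a$ by \eqref{eq:doob}.

Put $\Lambda=\sum_{t<T,\ t\even}\eta_t^2$. Then $\Lambda\le1$ and $\E_P\Lambda^2\le\E_P\Lambda\le b$. It follows that
\[
\E_P\sum_t\kappa_t^2\eta_t^2\le a+\E_P(\kappa_*^2\Lambda)\le73a,
\qquad
\E_P\sum_{t\even}\kappa_t\eta_t^2\le\E_P(\kappa_*\Lambda)\le\sqrt{72ab}.
\]
Applying \eqref{eq:weighted} to the even steps, we obtain $|\Delta|\lesssim\sqrt{ab}$.

It remains to bound $(\E_Q-\E_P)Z$, where $Z=\sum_{t\ge T,\ t\even}X_t$.

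\emph{After the stopping time: first bound.} Let $Z'=f-V_{T-1}$ if $T<\infty$, and $Z'=0$ otherwise. Then
\[
Z=Z'-\sum_{t\ge T,\ t\odd}X_t .
\]
Since $|Z'|\le\one(T<\infty)$, Lemma~\ref{lem:hell} gives $|(\E_Q-\E_P)Z'|\le2\{aP(T<\infty)\}^{1/2}+a$. The sum over odd steps has mean zero under $Q$, and \eqref{eq:tail} bounds its mean under $P$. Using \eqref{eq:PT}, we find
\begin{equation}
\label{eq:first}
|(\E_Q-\E_P)Z|\lesssim\sqrt{a(a+b)} .
\end{equation}
Together with \eqref{eq:Delta} and the bound on $\Delta$, this proves \eqref{eq:dr1}.

\emph{After the stopping time: second bound.} Now suppose $P_s\le WP$. By \eqref{eq:tail} for the even steps, $|\E_PZ|\lesssim\sqrt{b(a+b)}$. Since $w_i$ is the density of $P_s$ with respect to $Q$ on the variables up to $L_{i+1}$,
\[
W\E_QZ=\E_s\sum_{t\ge T,\ t\even}(v_t-v_{t-1}).
\]
Apply Lemma~\ref{lem:drift} afresh, to the distribution $P_s$, the working model $(s,\hat q)$ and the function $k$. The resulting sequence of values is $(v_t)$. The Hellinger distances vanish at odd steps and are unchanged at even steps, so their squares have total $P_s$-expectation at most $Wb$. Also $P_s(T<\infty)\le W(72a+b)$. So \eqref{eq:tail} gives $W|\E_QZ|\lesssim W\sqrt{b(a+b)}$, and hence
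\begin{equation}
\label{eq:second}
|(\E_Q-\E_P)Z|\lesssim\sqrt{b(a+b)} .
\end{equation}
Finally, $\min(a,b)(a+b)\le2ab$. Taking the better of \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:dr2}.
\end{proof}

\subsection{Estimation}

The score can take values that grow with $n$, but clipping removes this difficulty. Suppose that we have $N$ independent observational records. Regard the working model as fixed, for example because it was fitted on separate data. Let $\hat\mu$ be the average of the $N$ scores, each clipped to the interval $[-\sqrt{WN},\sqrt{WN}]$.

\begin{corollary}
\label{cor:est}
Suppose that the conditions for \eqref{eq:dr1} hold and that $a+b\le1/W$. Then
\[
\{\E(\hat\mu-\E_sk)^2\}^{1/2}\lesssim\sqrt{W/N}+W\sqrt{ab}+Wa .
\]
If $P_s\le WP_o$, the term $Wa$ may be omitted.
\end{corollary}

\begin{proof}
We keep the notation of the last proof, and first show that
\begin{equation}
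\label{eq:Z12}
\psi=Z_1+Z_2,\qquad\E_PZ_1^2\lesssim W,\qquad\E_P|Z_2|\lesssim W\sqrt{ab}.
\end{equation}
We have $V_0\le1/W$ and $\E_Qf^2\le\E_Qf\le1/W$. By Lemma~\ref{lem:hell}, $\E_Pf^2\le4/W$. So $\E_P\sum_t(\sigma_t^2+\eta_t^2)\lesssim1/W$ by \eqref{eq:var}.

Let $I$ be the set of odd steps if $a\le b$, and the set of even steps otherwise. Let $T'$ be the first $t$ with $\sum_{j\le t}\eta_j^2>1$, so that $P(T'<\infty)\le a+b$. Write
\[
\sum_{t\in I}X_t=\sum_{t\in I}(X_t-D_t)+\sum_{t\in I,\ t<T'}D_t+\sum_{t\in I,\ t\ge T'}D_t .
\]
The first sum has orthogonal terms, so by \eqref{eq:step} its second moment is $\lesssim1/W$. By \eqref{eq:step} and Cauchy--Schwarz, the square of the second is $\lesssim\sum_t(\sigma_t^2+\eta_t^2)$, so its second moment is also $\lesssim1/W$. By \eqref{eq:tail}, the third has mean absolute value $\lesssim\sqrt{\min(a,b)(a+b)}\lesssim\sqrt{ab}$. Now \eqref{eq:Z12} follows from \eqref{eq:two}.

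Let $c=\sqrt{WN}$ and let $\psi^c$ be the clipped score. Then
\[
|\psi-\psi^c|\le Z_1^2/c+|Z_2|,\qquad(\psi^c)^2\le2Z_1^2+2c|Z_2| .
\]
So both the bias caused by clipping and the standard deviation of $\hat\mu$ are $\lesssim\sqrt{W/N}+W\sqrt{ab}$. Theorem~\ref{thm:dr} bounds the remaining bias.
\end{proof}

When there are no unobserved variables, $a$ and $b$ are the excess logarithmic losses of the two fitted models on a whole record. If the true and fitted weights are at most $W$, $a+b\le1/W$ and $ab\lesssim1/(WN)$, the error is $\lesssim\sqrt{W/N}$, however large $n$ may be relative to $N$.

\section{Approximate sequential ignorability}
\label{sec:approx}

We now return to identification, taking the observational distribution of the record as known.

\begin{theorem}
\label{thm:main}
Assume extended stability, and put $x=\min(1,W\rho)$ and $y=\min(1,W\iota_o)$.
\begin{enumerate}[label=(\roman*)]
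\item Under $W$-overlap, $B\lesssim x+\sqrt{xy}$.
\item Under extended $W$-overlap, $B\lesssim\sqrt{xy}$.
\item Let $n\ge1$, $W\ge2$ and $x_0,y_0\in[0,1]$. Among finite-valued $n$-stage problems with $W\rho\le x_0$ and $W\iota_o\le y_0$, there is one with $W$-overlap and $B\gtrsim x_0+\sqrt{x_0y_0}$, and one with extended $W$-overlap and $B\gtrsim\sqrt{x_0y_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the working model $(g^o,q^o)$, so that $a=\rho$ and $b=\iota_o$. Each term $w_i(v_{2i}-v_{2i-1})$ has observational mean zero given $(H_i,A_i)$. Hence $\E_o\psi=\E_ov_0=\int k\,dG$. If $x<1$ and $y<1$, parts (i) and (ii) therefore follow from Theorem~\ref{thm:dr}. If $x=y=1$ both are trivial.

Suppose that $x<1=y$. Put $Q=[g^o,q]$, $r=dP_o/dQ$ and $\phi(r)=r\log r-r+1\ge0$. The probability measure $w_nP_o$ gives the record the distribution $G$, and has density $r$ with respect to $P_s=w_nQ$. So
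\[
B^2\le\KL(w_nP_o,P_s)=\E_Q\{w_n\phi(r)\}\le W\E_Q\phi(r)=W\rho,
\]
which gives both parts.

Suppose that $y<1=x$. Then (i) is trivial. Under extended overlap,
\[
B^2\le\KL([s,q],[s,q^o])=\sum_i\E_s\KL(q_i,q_i^o)\le W\iota_o,
\]
which gives (ii).

Part (iii) follows from Counter-examples~\ref{ex:product} and~\ref{ex:allergy}, on adding stages at which every variable is constant.
\end{proof}

Thus, under extended overlap, a small failure of one condition multiplies the effect of a failure of the other. The only price of giving up extended overlap is the additive term $x$.

\begin{remark}
If the unobserved variables are discrete, then
\[
\rho+\iota_o\le\sum_iI_o(A_i,L_{i+1};\overline U_n\mid H_i)\le\mathrm{Ent}_o(\overline U_n),
\]
where $\mathrm{Ent}$ is Shannon entropy. Under $W$-overlap we therefore have $B\lesssim W\,\mathrm{Ent}_o(\overline U_n)$, for any number of stages. Bounds under an entropy constraint were studied for a single stage by \citet{JWK}.
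\end{remark}

\begin{remark}
\label{rem:minimax}
No other method of identification can improve on these orders. Given a problem with $W$-overlap, form a second problem that has no unobserved variables and has kernels $(g^o,q^o)$. It has the same observational records, satisfies extended $W$-overlap and all our conditions exactly, and has interventional distribution $G$. Any method must err by at least half of $|\E_sk-\int k\,dG|$ in one of the two problems. The same reasoning applies to Theorems~\ref{thm:rare} and~\ref{thm:int} below.
\end{remark}

\section{Logarithmic amplification}
\label{sec:log}

We next consider two kinds of departure for which the number of stages does matter. The function $\Phi_n$ of \eqref{eq:Phi} is non-decreasing and concave. In particular $\Phi_n(Cu)\le C\Phi_n(u)$ for $C\ge1$, and $\Phi_n(u)\ge\min(1,u)$.

\subsection{Continuity of $G$-recursion}

We use the following inequality of \citet{Burk66,Burk79}. If $(M_t)_{t\le m}$ is a martingale with $M_0=0$, and $(c_t)$ is predictable with $|c_t|\le1$, then for $\lambda>0$
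\begin{equation}
\label{eq:burk}
\Pr\Bigl\{\max_{t\le m}\Bigl|\sum_{j\le t}c_j(M_j-M_{j-1})\Bigr|\ge\lambda\Bigr\}\le\frac{2\,\E|M_m|}{\lambda}.
\end{equation}

\begin{lemma}
\label{lem:cont}
Assume $W$-overlap, and let $R$ be the observational distribution of the record. Let $g'$ and $q'$ be observable kernels, and let $R'$ and $G'$ be the distributions of the record under $[g',q']$ and $[s,q']$. If $\|R-R'\|\le\varepsilon$, with $\varepsilon>0$, then
\[
\|G-G'\|\le42\,\Phi_n(W\varepsilon).
\]
\end{lemma}

\begin{proof}
We may suppose $W\varepsilon\le1$. We work under $R$, with the filtration generated by the record. Let $\ell_t$ be the density of the absolutely continuous part of the step-$t$ kernel of $R'$ with respect to that of $R$. Put
\[
\alpha_t=\prod_{j\le t,\ j\odd}\ell_j,\qquad
\beta_t=\prod_{j\le t,\ j\even}\ell_j,\qquad\xi_t=\alpha_t\beta_t .
\]
Then $(\xi_t)$ is a supermartingale with $\xi_0=1$. Its last term is the density of the absolutely continuous part of $R'$, so $\E(1-\xi_{2n})_+\le\varepsilon$. Since $G'\ge\beta_{2n}G$ as measures,
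\begin{equation}
\label{eq:GG}
\|G-G'\|\le\int(1-\beta_{2n})_+\,dG .
\end{equation}

We claim that
\begin{equation}
\label{eq:weak}
R(1-\beta_{2n}>\lambda)\le42\varepsilon/\lambda\qquad(0<\lambda<1).
\end{equation}
Set $c_t=1/\alpha_{t-1}$ if $t$ is even and $\alpha_{t-1}\ge1/4$, and $c_t=0$ otherwise. Put $Y_t=\sum_{j\le t}c_j(\xi_j-\xi_{j-1})$. On the event in \eqref{eq:weak} there is a first step $\tau$ with $|\beta_\tau-1|>\lambda$. If $\alpha_t\ge1/4$ for all $t<\tau$, then $Y_\tau=\beta_\tau-1$. Otherwise some $t<\tau$ has $\alpha_t<1/4$ and $\beta_t\le2$, so that $\xi_t<1/2$. Thus
\[
R(1-\beta_{2n}>\lambda)\le R\bigl(\max_t|Y_t|>\lambda\bigr)+R\bigl(\min_t\xi_t<\tfrac12\bigr).
\]
Since $(1-\xi_t)_+$ is a submartingale, the last term is at most $2\varepsilon$.

For the other term, take the Doob decomposition $\xi_t-1=M_t-C_t$, where $M$ is a martingale, $C$ is predictable and non-decreasing, and $M_0=C_0=0$. Then
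\[
\E C_{2n}=\E(1-\xi_{2n})\le\varepsilon,\qquad
\E|M_{2n}|\le\E|1-\xi_{2n}|+\E(1-\xi_{2n})\le2\varepsilon .
\]
As $0\le c_t\le4$, inequality \eqref{eq:burk} shows that the transform of $M$ exceeds $\lambda/2$ in absolute value with probability at most $32\varepsilon/\lambda$. By Markov's inequality, the transform of $C$ does so with probability at most $8\varepsilon/\lambda$. This proves \eqref{eq:weak}.

Since $G\le WR$, we deduce from \eqref{eq:GG} that
\[
\|G-G'\|\le\int_0^1\min(1,42W\varepsilon/\lambda)\,d\lambda\le42\,W\varepsilon\log\frac{e}{W\varepsilon}.
\]

For the other half of the bound, note that $(1-\beta_{2n})_+\le\sum_i(1-\ell_{2i})_+$ and $\E(1-\ell_{2i})_+=\E\|q_i^o-q_i'\|$. The latter is the distance between the two distributions of $H_{i+1}$ obtained by appending $q_i^o$ or $q_i'$ to the $R$-distribution of $(H_i,A_i)$. Each of these is within $\varepsilon$ of the $R'$-distribution of $H_{i+1}$. Hence $\|G-G'\|\le2nW\varepsilon$.
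\end{proof}

\subsection{Rare departures from sequential randomization}

Suppose that the doctors follow some protocol based on the recorded history, unknown to the analyst, but override it for a fraction $\varepsilon$ of their patients. More generally, say that the problem is \emph{within $\varepsilon$ of sequential randomization} if $\|P_o-[g',q]\|\le\varepsilon$ for some observable kernels $g'$.

\begin{theorem}
\label{thm:rare}
Let $n\ge1$, $W\ge1$ and $\varepsilon>0$. Over all $n$-stage problems that have extended stability and $W$-overlap and are within $\varepsilon$ of sequential randomization,
\[
\sup B\asymp\Phi_n(W\varepsilon).
\]
\end{theorem}

\begin{proof}
Put $g^+_i=(s_i+g'_i)/2$, and let $q'_i$ be a version of the conditional distribution of $L_{i+1}$ given $(H_i,A_i)$ under $[g^+,q]$. On the variables up to $L_{i+1}$, both $[s,q]$ and $[g',q]$ have densities with respect to $[g^+,q]$ that depend only on $(H_i,A_i)$. So $q_i'$ is also a version under each of them.

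The record therefore has the same distribution under $[g',q']$ as under $[g',q]$, and the same under $[s,q']$ as under $P_s$. Lemma~\ref{lem:cont} gives the upper bound. The lower bound is in Counter-example~\ref{ex:log}.
\end{proof}

\subsection{Sequential irrelevance in the interventional regime}

Finally we turn to the condition used by \citet{DC} for discrete variables.

\begin{theorem}
\label{thm:int}
Let $n\ge1$, $W\ge1$, $\rho_0>0$ and $0<\iota_0\le\min(\rho_0^6,e^{-10})$. Over all $n$-stage problems with extended stability, $W$-overlap, $\rho\le\rho_0$ and $\iota_s\le\iota_0$,
\[
\sup B\asymp\Phi_n\Bigl(\frac{W\rho_0}{\log(1/\iota_0)}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\gamma=\rho_0/\log(1/\iota_0)$ and $\theta=\iota_0^{1/5}$. Then $\theta\le e^{-2}$ and $\theta\le\rho_0\iota_0^{1/30}\le30\gamma$.

Let $Q=[g^o,q]$. Let $J$ be the first stage $i$ with $w_i<\theta$, with $J=\infty$ if there is none. Then
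\begin{equation}
\label{eq:J}
P_s(J<\infty)=\sum_i\E_Q\{w_i\one(J=i)\}\le\theta .
\end{equation}
Define $q_i^*=q_i^s$ on the event $\{i<J\}$, which is determined by $(H_i,A_i)$, and $q_i^*=q_i$ elsewhere. Put $P^*=[g,q^*]$ and $Q^*=[g^o,q^*]$. Since $w_i\ge\theta$ on $\{i<J\}$,
\[
\KL(Q,Q^*)\le\theta^{-1}\sum_i\E_Q\{w_i\KL(q_i,q_i^s)\}=\iota_s/\theta\le\theta^4 .
\]
So $\|Q-Q^*\|\le\theta^2$.

We now transfer this to the observational regime. Let $r$ be the product over $i$ of the densities of the absolutely continuous parts of $g_i$ with respect to $g_i^o$. Then $P^*\ge rQ^*$ as measures. Also $P_o=rQ$, because $\rho<\infty$. Since $r\log r-r+1$ is non-negative and has $Q$-mean $\rho$,
\[
P_o(r>1/\theta)\le\frac{\rho_0}{\log(1/\theta)-1}\le10\gamma .
\]
For any event $F$ it follows that
\[
P_o(F)\le10\gamma+\int_{F\cap\{r\le1/\theta\}}r\,dQ
\le10\gamma+\theta^{-1}\|Q-Q^*\|+P^*(F).
\]
Thus $\|P_o-P^*\|\le10\gamma+\theta\le40\gamma$.

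Let $g'$ and $q'$ be observable kernels that generate the distribution of the record under $P^*$. On $\{i<J\}$ the kernel $q^*_i$ is already observable, so we may take $q_i'=q_i^s$ there. Lemma~\ref{lem:cont} gives $\|G-G'\|\le42\,\Phi_n(40W\gamma)$.

The true interventional distribution of the record is generated by $s$ and $q^s$, so it agrees with $G'$ on subsets of $\{J=\infty\}$. By \eqref{eq:J}, it is within $\theta$ of $G'$. Hence
\[
B\le42\,\Phi_n(40W\gamma)+\theta\lesssim\Phi_n(W\gamma),
\]
where we used $\theta\le\min(1,30\gamma)$. The lower bound is in Counter-example~\ref{ex:log}.
\end{proof}

Letting $\iota_0\to0$, we see that under overlap $\iota_s=0$ implies $B=0$ whenever $\rho$ is finite. This covers all problems with finitely many actions. The continuous counter-example of \citet{DC}, in which the action equals a uniformly distributed unobserved variable, has $\rho=\infty$.

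The convergence is however very slow. For fixed $W$ and $\rho_0$, the worst-case bias with one stage has order $1/\log(1/\iota_0)$. With an unrestricted number of stages it has order $\log\log(1/\iota_0)/\log(1/\iota_0)$.

\section{Conclusion}
\label{sec:concl}

We have given quantitative versions of the three routes to sequential ignorability, assuming extended stability, bounded outcomes and bounded cumulative weights. When departures are measured by information in the observational regime, the worst-case bias depends on the number of stages only through $W$ and the two total informations. The same is true of the bound on the bias of the doubly robust score. Departures measured in total variation, and very small departures from irrelevance in the interventional regime, can be amplified by a logarithmic factor.

Some questions remain. We have not found the worst-case bias when the bound on $\iota_s$ lies outside the range of Theorem~\ref{thm:int}. Our lower bounds use randomized strategies, and smaller bounds may hold for non-randomized ones. We have also made no attempt to optimize the constants, which would need to be reduced before the bounds could serve in a numerical sensitivity analysis.

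\appendix
\section{Appendix: The lower bounds}

In each example $L_1$ is constant, and there is a single unobserved variable $U=U_1$. The symbol $\dagger$ denotes a first action after which all later variables take fixed values. The doctor chooses $\dagger$ independently of $U$, and the strategy never chooses it. By \eqref{eq:split}, we can bound $\rho$ and $\iota_o$ by comparing $g$ and $q$ with any observable kernels.

\begin{counterexample}
\label{ex:product}
This example shows that the term $\sqrt{xy}$ is needed. Let $n=1$, $W\ge2$, $\alpha=\sqrt{x_0}/2$ and $\beta=\sqrt{y_0}/2$, and let $U$ be uniform on $\{-1,1\}$. The doctor chooses $\dagger$ with probability $1-2/W$. Otherwise $A_1\in\{-1,1\}$, and $A_1=U$ with probability $(1+\alpha)/2$. After either of these two actions $L_2\in\{-1,1\}$, and $L_2=U$ with probability $(1+\beta)/2$. The strategy chooses $A_1$ uniformly from $\{-1,1\}$.

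The weight is at most $W/2$, and $dP_s/dP_o\le W/\{2(1-\alpha)\}\le W$. So we have extended $W$-overlap. Comparing with fair coins, and bounding $\KL$ by the $\chi^2$-divergence, gives $W\rho\le2\alpha^2\le x_0$ and $W\iota_o\le2\beta^2\le y_0$. But
\[
G(L_2=A_1)=(1+\alpha\beta)/2,\qquad P_s(L_2=A_1)=1/2 .
\]
Hence $B\ge\sqrt{x_0y_0}/8$. \qed
\end{counterexample}

\begin{counterexample}
\label{ex:allergy}
This variant of the allergy example of \citet{DC} shows that the term $x$ is needed without extended overlap. Let $n=1$. Let $U$ take the values $1$ and $-1$ with probability $x_0/2$ each, and the value $0$ otherwise. The doctor chooses $\dagger$ with probability $1-1/W$. Otherwise the doctor takes $A_1=U$ if $U\ne0$, and takes $A_1$ uniform on $\{-1,1\}$ if $U=0$. Let $L_2=\one(A_1=-U)$. The strategy again chooses $A_1$ uniformly from $\{-1,1\}$.

We have $W$-overlap, and $W\rho=x_0\log2\le x_0$. In the observational regime $L_2=0$ almost surely, so $\iota_o=0$ and $G(L_2=1)=0$. But $P_s(L_2=1)=x_0/2$. Hence $B\ge x_0/2$. \qed
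\end{counterexample}

\begin{counterexample}
\label{ex:log}
Here a small group of patients creates the same order of bias at each of many stages. Fix $n\ge1$, $W\ge1$ and $u\in(0,1]$. Put
\[
\delta=u/100,\qquad m=\min\{n,\lfloor\log_4(1/\delta)\rfloor\},
\]
and let $K\ge2/\delta$ be an integer.

Let $U$ be uniform on $\{1,\ldots,K\}$. The doctor chooses $\dagger$ with probability $1-1/W$. Otherwise $A_1=U$ with probability $\delta$, and with the remaining probability $A_1$ is uniform on the other $K-1$ values. Call the patient \emph{special} if $A_1=U$.

If $A_1\ne\dagger$, the variables $L_2,A_2,L_3,\ldots,A_m,L_{m+1}$ are binary. For a special patient each of these covariates equals $1$, and the doctor always chooses action $1$. For any other patient the covariates and the doctor's actions are independent fair coins. All variables after $L_{m+1}$ are constant.

The strategy chooses $A_1$ uniformly from $\{1,\ldots,K\}$, and thereafter uses $s_i=g_i^o$. Then $w_i=W\one(A_1\ne\dagger)$ for $i\ge1$. So we have $W$-overlap, and $G$ is the observational distribution of the record given $A_1\ne\dagger$.

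\emph{The bias.} For $1\le i\le m$, let $F_i$ be the event that $A_1\ne\dagger$ and the first zero among the binary variables is $L_{i+1}$. These events are disjoint, and
\[
G(F_i)=(1-\delta)2^{-(2i-1)} .
\]
For $2\le j\le m$, suppose that the $2j-3$ binary variables before $A_j$ all equal $1$. The observational probability that the patient is special is then
\[
\pi_j=\frac{\delta2^{2j-3}}{\delta2^{2j-3}+1-\delta}\ge\delta2^{2j-4},
\]
and the strategy takes $A_j=1$ with probability $(1+\pi_j)/2$. Under $P_s$ the patient is special with probability $1/K$. Hence
\[
P_s(F_i)=(1-1/K)\,2^{-(2i-1)}\prod_{j=2}^i(1+\pi_j).
\]
So $P_s(F_1)-G(F_1)=(\delta-1/K)/2\ge\delta/4$, while for $i\ge2$
\[
P_s(F_i)-G(F_i)\ge(1-\delta)2^{-(2i-1)}\pi_i\ge\delta/16 .
\]
Since $\lfloor\log_4(100/u)\rfloor\ge\log_4(25/u)$, we conclude that
\[
B\ge m\delta/16\gtrsim\Phi_n(u).
\]

\emph{The constraint of Theorem~\ref{thm:rare}.} Take $u=\min(1,W\varepsilon)$. Let $g'$ choose $\dagger$ with probability $1-1/W$, choose $A_1$ uniformly otherwise, and then use fair coins for the binary actions. Off the event that the patient is special we have $P_o\le[g',q]$, because $\delta\ge1/K$. So
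\[
\|P_o-[g',q]\|\le\delta/W\le\varepsilon .
\]

\emph{The constraints of Theorem~\ref{thm:int}.} Take $u=\min\{1,W\rho_0/\log(1/\iota_0)\}$ and $K=\lceil\iota_0^{-2}\rceil$. Since $\rho_0\ge\iota_0^{1/6}$ and $\iota_0\le e^{-10}$,
\[
\delta\ge\frac{\iota_0^{1/6}}{100\log(1/\iota_0)}\ge2\iota_0^2\ge2/K,
\]
as required. Comparing $g$ with $g'$, and using $2^m\le1/\delta\le K\le\iota_0^{-3}$, we obtain
\[
\rho\le\frac{\delta}{W}(\log K+m\log2)\le\frac{6\delta\log(1/\iota_0)}{W}\le\rho_0 .
\]
The covariate kernels depend on $U$ only through the indicator that the patient is special. By the chain rule, $\iota_s$ is at most the entropy of this indicator under $P_s$. So
\[
\iota_s\le K^{-1}\log(eK)\le\iota_0^2\{1+2\log(1/\iota_0)\}\le\iota_0 .
\]
Both constraints are therefore satisfied. \qed
\end{counterexample}

\end{document}
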